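\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Accuracy Limits of Subsampling by Monotone Runs\\ for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lindner, Schmei\ss{}er, Trolldenier and Wegener select the step size for diffusion parameter estimation from a tube, i.e., an interval of step sizes on which the lengths of monotone runs look geometric. We study how strongly the quadratic variation estimates can still disagree along such a tube, for centered Gaussian data with stationary increments and in the limit of long time series. If the mean run length equals $2$ at every step size, the estimates can differ by an explicit factor $\kappa=1.0917\ldots$, and by no larger factor. If the frequencies of short runs are matched as well, all up to a small tolerance $r$, we determine the worst disagreement on sufficiently long tubes up to constant factors. It is governed by Diophantine approximation of logarithms of primes. For the mean together with the frequency of runs of length one, the optimal H\"older exponent in $r$ is $3/(1+2\mu)\le 3/5$, where $\mu$ is the irrationality exponent of $\log 3/\log 2$. Even the entire run length distribution does not give a bound linear in $r$. All lower bounds for tubes with positive tolerance already hold for ergodic linear SDEs with additive noise.
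\end{abstract}

\vspace{0.5em}

\noindent\textbf{AMS-Classification:} 60G15, 60H10, 62M10, 11J82

\section{Introduction}

When a stochastic differential equation (SDE) describes given data only on some time scales, an estimate of its diffusion constant depends on the step size at which the data are read. Consider a model with additive noise,
\begin{equation}
\label{eqSDE}
\dd\mathbf{X}_t=\mathbf{F}(\mathbf{X}_t)\,\dd t+\mathbf{A}\,\dd\mathbf{W}_t,
\end{equation}
one component of which is to be fitted to an observed process $X$ with stationary ergodic increments. For a long time series read at step size $\delta$, the quadratic variation estimator of the diffusion constant converges to
\begin{equation}
\label{eqA}
A(\delta):=\sqrt{V(\delta)/\delta},\qquad V(\delta):=\mathrm{E}\bigl[(X_\delta-X_0)^2\bigr].
\end{equation}
For multiscale diffusions, suitable step sizes can be expressed through a scale separation parameter \cite{PS07,ABT10}, which is rarely known.

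Lindner, Schmei\ss{}er, Trolldenier and Wegener \cite{LSTW26} choose $\delta$ from the data by means of \textit{monotone runs}, the maximal blocks of increments of equal sign. For a large class of models \eqref{eqSDE} they prove that, as $\delta\to0$, the first run has length $\ell$ with probability $2^{-\ell}$ and, under ergodicity, the mean run length $L(\delta)$ tends to $2$. Their algorithm searches for a long and thin \textit{tube}, an interval of step sizes on which $L$ stays near $2$, and evaluates the estimator at its beginning. They also propose the frequencies of individual run lengths as indicators \cite[Remark 3.2]{LSTW26}. These theorems show that the model passes the test. They do not say how accurate an estimate is once the data have passed it.

In this article we examine that question for Gaussian data. All step sizes in a tube pass the test, so we consider the \textit{spread} $\log(A(\delta)/A(\delta'))$ between any two of them. Whichever number is regarded as the true diffusion constant, one of the two estimates has a logarithmic error of at least half the spread. Let $D_m(r,K)$ be the supremum of the spreads on a tube $[\delta_0,K\delta_0]$ on which the first $m$ probabilities of the geometric law are matched up to $r$. The case $m=1$ corresponds to the mean run length, and larger $m$ add the frequencies of runs of length $1,\ldots,m-1$.

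The mean alone leaves an ambiguity that no tube removes. We show that $D_1(r,K)\ge\log\kappa$ for all $r>0$ and $K\ge2$, where
\begin{equation}
\label{eqKappa}
\kappa:=\sqrt{\frac{w(2\pi/3)}{w(\pi)}}=1.0917\ldots,\qquad
w(t):=\sum_{n\in\Z}\frac{1-\cos(2^nt)}{2^nt},
\end{equation}
and that equality holds in the limit $K\to\infty$, $r\log K\to0$. For $2\le m<\infty$, small $r$ and large $K$ we prove
\begin{equation*}
c\bigl(\Psi_m(r)+r\log K+K^{-2}\bigr)\le D_m(r,K)\le C\bigl(\Psi_m(r)+r\log K+K^{-1}\bigr)
\end{equation*}
with constants depending only on $m$. Here
\begin{equation}
\label{eqPsi}
\Psi_m(r):=\max_{q\in\N}\,\min\Bigl\{q^{-3/2},\frac{r}{\eta_m(q)}\Bigr\},\qquad
\eta_m(q):=\max_{\substack{p\le m+1\\ p\text{ prime}}}\Vert q\log_2p\Vert,
\end{equation}
and $\Vert\cdot\Vert$ is the distance to the nearest integer. The two bounds agree up to constants once $K\ge1/\Psi_m(r)$. On such tubes, passing from $m-1$ to $m$ can improve the order of accuracy only if $m+1$ is prime. The optimal H\"older exponent in $r$ is at most $3/5$ for $m=2$ and tends to $1$ as $m\to\infty$. A linear bound fails even for $m=\infty$.

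Several ingredients are known. The quantity $1/L$ is the turning rate of ordinal time series analysis \cite{Ban19}. For Gaussian increments it is an explicit function of $V(2\delta)/V(\delta)$ \cite{BS07,SK08}, so that $L(\delta)=2$ means $V(2\delta)=2V(\delta)$. The nonlinear solution $tw(t)$ of this equation is a Weierstrass--Mandelbrot function; its random version and its expansion into log-periodic modes are treated in \cite{BL80}, see also \cite{Sor98}. The same function is the exponent in L\'evy's example of a law that is stable for two summands only, whereas two and three summands together force stability \cite[Chapters VI and XVII]{Fel71}. The closest quantitative results we know are the stability estimates for this characterization by Yanushkevichius and Yanushkevichiene, see \cite{YY85}, and Diophantine approximation of logarithms already appears in their work on such problems. To our knowledge, the exact constant $\kappa$, the two-sided modulus $\Psi_m$ and the lower bounds for the entire run length distribution are new.

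In Section \ref{SecResults} we fix the setting and state the main results. The examples behind the lower bounds are constructed in Subsection \ref{SubLower}, the upper bounds are derived in Subsection \ref{SubUpper}, and the exponents in Subsection \ref{SubExponents}. Section \ref{SecApplication} transfers the examples to linear SDEs and to the algorithm of \cite{LSTW26}. The extrema of $w$ are determined in Appendix \ref{SecAppendix}.

\section{Analytical results}
\label{SecResults}

We work with the following class of data.

\begin{assumption}
\label{Ass}
The process $X=(X_t)_{t\ge0}$ is centered and Gaussian and has stationary increments. Its variogram $V$, given by \eqref{eqA}, is continuous on $[0,\infty)$ and positive on $(0,\infty)$.
\end{assumption}

By \cite{vNS41}, the continuous variograms are exactly the functions
\begin{equation}
\label{eqSpectral}
V(t)=\int_{[0,\infty)}\frac{1-\cos(\omega t)}{\omega^2}\,\sigma(\dd\omega),
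\end{equation}
where $\sigma$ is a nonnegative measure with $\int(1+\omega^2)^{-1}\sigma(\dd\omega)<\infty$ and the integrand is $t^2/2$ at $\omega=0$.

Write $\Delta X_{n,\delta}:=X_{n\delta}-X_{(n-1)\delta}$. The length of the first monotone run and its distribution are
\begin{equation*}
T_\delta:=\min\{n\in\N:\Delta X_{n,\delta}\,\Delta X_{n+1,\delta}<0\},\qquad p_\ell(\delta):=P(T_\delta=\ell).
\end{equation*}
By stationarity, $p_\ell-p_{\ell+1}$ is the probability that a complete run of length $\ell$ starts with the second increment. In particular, $p_\ell$ is nonincreasing in $\ell$. If the increments are ergodic, the mean run length along a path converges to $L:=1/p_1$, and the relative frequency of runs of length $\ell$ converges to $(p_\ell-p_{\ell+1})/p_1$. Thus $p_1,\ldots,p_m$ carry the same information as the mean together with the frequencies of the lengths $1,\ldots,m-1$.

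\begin{definition}[Tubes and maximal spread]
For $m\in\N\cup\{\infty\}$ let
\begin{equation*}
e_m(\delta):=\sup_{\ell\in\N,\ \ell\le m}\vert p_\ell(\delta)-2^{-\ell}\vert.
\end{equation*}
For $r>0$ and $K\ge2$, an interval $I=[\delta_0,K\delta_0]$ with $\delta_0>0$ is an $(m,r,K)$-tube of $X$ if $\sup_{\delta\in I}e_m(\delta)<r$. The maximal spread $D_m(r,K)$ is the supremum of $\log(A(\delta)/A(\delta'))$ over all $X$ satisfying Assumption \ref{Ass}, all $(m,r,K)$-tubes $I$ of $X$, and all $\delta,\delta'\in I$.
\end{definition}

Since $e_1=\vert L-2\vert/(2L)$, a thin tube with $m=1$ has radius about $4r$ in terms of $L$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend at most on $m$ and may change from line to line.

\subsection{Spread of the diffusion estimates along a tube}

The first main result concerns the indicator used in the algorithm of \cite{LSTW26}.

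\begin{theorem}[Mean length of monotone runs]
\label{ThmMean}
Let $\kappa$ and $w$ be given by \eqref{eqKappa}.
\begin{itemize}
\item[(a)] The centered Gaussian process with variogram $V_*(t):=tw(t)$ satisfies $L(\delta)=2$ for all $\delta>0$ and $A(2\pi/3)=\kappa A(\pi)$. Hence $D_1(r,K)\ge\log\kappa$ for all $r>0$ and $K\ge2$.
\item[(b)] If $K\to\infty$ and $r\log K\to0$, then $D_1(r,K)\to\log\kappa$. In particular, if Assumption \ref{Ass} holds and $L\equiv2$, then $A(\delta)\le\kappa A(\delta')$ for all $\delta,\delta'>0$.
\end{itemize}
\end{theorem}

One additional frequency removes this ambiguity. The second main result gives the rate.

\begin{theorem}[Frequencies of short runs]
\label{ThmFinite}
Let $2\le m<\infty$ and let $\Psi_m$ be given by \eqref{eqPsi}. There are $r_m>0$ and $K_m\ge2$ such that for all $0<r\le r_m$ it holds that
\begin{itemize}
\item[(a)] $D_m(r,K)\ge c\,(\Psi_m(r)+r\log K+K^{-2})$ for all $K\ge2$,
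\item[(b)] $D_m(r,K)\le C\,(\Psi_m(r)+r\log K+K^{-1})$ for all $K\ge K_m$.
\end{itemize}
\end{theorem}

As $\log_23$ is irrational, we have $\eta_m(q)>0$ for all $q\in\N$, and so $\Psi_m(r)\to0$ as $r\to0$. For $r\le r_m$, the spread therefore tends to zero if and only if $K\to\infty$ and $r\log K\to0$. To isolate the dependence on $r$, we take $K=1/r$ and define
\begin{equation*}
\theta_m:=\liminf_{r\to0}\frac{\log D_m(r,1/r)}{\log r}.
\end{equation*}
This is the supremum of all $\theta$ with $D_m(r,1/r)=O(r^\theta)$. Let $\lambda_m$ be the supremum of all $\lambda$ such that $\eta_m(q)\le q^{-\lambda}$ for infinitely many $q\in\N$. Then $\mu=1+\lambda_2$ is the irrationality exponent of $\log3/\log2$.

\begin{theorem}[Optimal H\"older exponent]
\label{ThmExponent}
For $2\le m<\infty$ it holds that $\theta_m=3/(3+2\lambda_m)$. Furthermore:
\begin{itemize}
\item[(a)] $\theta_2=\theta_3=3/(1+2\mu)$, and this number lies in $[4/15,\,3/5]$.
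\item[(b)] If $s$ is the number of odd primes $p\le m+1$, then $D_m(r,K)\ge c\,r^{3s/(3s+2)}$ for all $r\le r_m$ and $K\ge2$. In particular, $\theta_m<1$.
\item[(c)] $\theta_m\to1$ as $m\to\infty$.
\end{itemize}
\end{theorem}

Finally, we use the whole limit law of \cite[Theorem 2.2]{LSTW26} as the indicator.

\begin{theorem}[Entire run length distribution]
\label{ThmFull}
\
\begin{itemize}
\item[(a)] There are absolute constants $c,r_0>0$ such that for all $r\le r_0$ and $K\ge2$, with $\Lambda:=\log(1/r)$,
\begin{equation*}
D_\infty(r,K)\ge\max\Bigl\{r\exp\bigl(c\sqrt{\Lambda\log\Lambda}\bigr),\ \frac{c}{K^2\Lambda^2}\Bigr\}.
\end{equation*}
\item[(b)] For every $\varepsilon>0$ there is $C_\varepsilon$ such that $D_\infty(r,K)\le C_\varepsilon(r^{1-\varepsilon}+r\log K+K^{-1})$ whenever $r\le1/C_\varepsilon$ and $K\ge C_\varepsilon$.
\end{itemize}
\end{theorem}

Hence no choice of $K=K(r)$ gives a spread of order $r$. For fixed $K$, the spread decreases at most like a power of $1/\log(1/r)$.

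\begin{remark}[Integer subsampling factors]
In practice only the multiples of a recording step $\Delta$ are available. Since $A$ is continuous, the spread of each example below is approached on these grids as $\Delta\to0$. The upper bounds use the tube condition at all real step sizes in $I$.
\end{remark}

\subsection{Derivation of the lower bounds}
\label{SubLower}

We first translate run lengths into properties of the variogram. For fixed $\delta>0$ set
\begin{equation*}
u_n:=\frac{A(n\delta)^2}{A(\delta)^2}-1,\qquad U_n:=\max_{1\le j\le n}\vert u_j\vert.
\end{equation*}

\begin{lemma}
\label{LemRuns}
Suppose that Assumption \ref{Ass} holds, and let $\delta>0$ and $m\in\N$.
\begin{itemize}
\item[(i)] It holds that $c\,U_{m+1}\le e_m(\delta)\le C\,U_{m+1}$.
\item[(ii)] If $n\ge2$ and $2n^3U_n\le1$, then $\vert P(T_\delta\ge n)-2^{1-n}\vert\le C_0\,n^32^{-n}U_n$ with an absolute constant $C_0$.
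\item[(iii)] It holds that $e_\infty(\delta)\le e_m(\delta)+2^{-m}$. Hence $D_\infty(r,K)\ge D_m(r/2,K)$ if $2^{-m}\le r/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z_j:=\Delta X_{j,\delta}/\sqrt{V(\delta)}$ and $\rho_j:=\mathrm{E}[Z_1Z_{1+j}]$. Expanding the variance of $Z_1+\cdots+Z_n$ and taking second differences gives
\begin{equation}
\label{eqRho}
nu_n=2\sum_{j=1}^{n-1}(n-j)\rho_j,\qquad 2\rho_j=(j+1)u_{j+1}-2ju_j+(j-1)u_{j-1},
\end{equation}
where $u_0:=0$. By symmetry, $P(T_\delta\ge n)=2P(Z_1>0,\ldots,Z_n>0)$.

(i) The vectors $\rho=(\rho_1,\ldots,\rho_m)$ that define a positive semidefinite Toeplitz correlation matrix of size $m+1$ form a compact neighborhood of $0$. On this set consider the map $F=(F_1,\ldots,F_m)$ given by
\begin{equation*}
F_n(\rho):=2P(Z_1>0,\ldots,Z_{n+1}>0)-2^{-n}.
\end{equation*}
It is continuous, because no $Z_j$ has an atom at $0$, and it is smooth near $\rho=0$. The component $F_n$ depends only on $\rho_1,\ldots,\rho_n$. If $\rho_1=\cdots=\rho_{n-1}=0$, then $Z_2,\ldots,Z_n$ and the pair $(Z_1,Z_{n+1})$ are independent, and Sheppard's formula for a Gaussian quadrant gives
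\begin{equation*}
F_n(\rho)=2^{-n}\,\tfrac2\pi\arcsin\rho_n.
\end{equation*}
Hence $0$ is the only zero of $F$, and the Jacobian at $0$ is triangular with nonzero diagonal. By compactness, $c\vert\rho\vert\le\vert F(\rho)\vert\le C\vert\rho\vert$ on the whole set. Now $\vert\rho\vert$ is comparable to $U_{m+1}$ by \eqref{eqRho}. Moreover, $\vert F(\rho)\vert$ is comparable to $e_m$, since $p_\ell-2^{-\ell}=F_{\ell-1}-F_\ell$ with $F_0:=0$.

(ii) By \eqref{eqRho}, $\vert\rho_j\vert\le2nU_n$ for $j<n$. The eigenvalues of the covariance matrix of $(Z_1,\ldots,Z_n)$ therefore lie in $[1-\beta,1+\beta]$, where $\beta:=2n^2U_n\le1/n$. The density of this vector is at most
\begin{equation*}
(2\pi(1-\beta))^{-n/2}\exp\bigl(-\vert z\vert^2/(2(1+\beta))\bigr),
\end{equation*}
and at least the same expression with $\beta$ replaced by $-\beta$. Integration over the positive orthant yields
\begin{equation*}
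\Bigl(\frac{1-\beta}{1+\beta}\Bigr)^{n/2}\le2^{n-1}P(T_\delta\ge n)\le\Bigl(\frac{1+\beta}{1-\beta}\Bigr)^{n/2}.
\end{equation*}
Both bounds are $1+O(n\beta)$, as $\beta\le1/2$ and $n\beta\le1$.

(iii) For $\ell>m$ we have $p_\ell\le p_m$, so both $p_\ell$ and $2^{-\ell}$ lie in $[0,2^{-m}+e_m]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMean}(a)]
The function $V_*$ is positive on $(0,\infty)$ and has the form \eqref{eqSpectral}, where $\sigma$ puts mass $2^n$ at the point $2^n$ for each $n\in\Z$. Since $A^2=w$ and $w(2t)=w(t)$, we have $U_2=0$ at every step size. Lemma \ref{LemRuns}(i) gives $e_1\equiv0$. The interval $[2\pi/3,2\pi K/3]$ is thus a tube for every $r>0$, and it contains $\pi$.
\end{proof}

The next lemma shows that $A$ can oscillate $q$ times per doubling of the step size with an amplitude of order $q^{-3/2}$.

\begin{lemma}
\label{LemLogPeriodic}
Let $q\in\N$ and $0<a\le q^{-3/2}/40$. Then
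\begin{equation*}
V(t)=t\bigl(1+a\cos(2\pi q\log_2t)\bigr)
\end{equation*}
is the variogram of a process satisfying Assumption \ref{Ass}. Its spread on every interval $[\delta_0,2\delta_0]$ is at least $a$, and $\vert u_n\vert\le7a\Vert q\log_2n\Vert$ for all $n\in\N$ and $\delta>0$.
\end{lemma}

\begin{proof}
Let $\xi:=2\pi q/\log2$ and $\gamma:=\frac2\pi\int_0^\infty(1-\cos y)\,y^{-2+i\xi}\,\dd y$. We use the classical formulas $\int_0^\infty(1-\cos y)y^{z-1}\dd y=-\Gamma(z)\cos(\pi z/2)$ for $-2<\operatorname{Re}z<0$ and $\vert\Gamma(i\xi)\vert^2=\pi/(\xi\sinh\pi\xi)$. They give
\begin{equation*}
\vert\gamma\vert^2=\frac{2\tanh(\pi\xi/2)}{\pi\xi(1+\xi^2)}.
\end{equation*}
Thus $q^{3/2}\vert\gamma\vert$ increases with $q$ and exceeds $0.029$ at $q=1$, so that $a\le\vert\gamma\vert$. The measure
\begin{equation*}
\sigma(\dd\omega):=\tfrac2\pi\bigl(1+a\operatorname{Re}(\omega^{i\xi}/\gamma)\bigr)\,\dd\omega
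\end{equation*}
is therefore nonnegative, and the substitution $y=\omega t$ in \eqref{eqSpectral} shows that it has the stated variogram. The spread equals $\frac12\log\frac{1+a}{1-a}\ge a$. Finally, $\vert u_n\vert\le2\pi a\Vert q\log_2n\Vert/(1-a)$.
\end{proof}

A different construction shows that a tube of bounded length leaves a positive spread however thin it is.

\begin{lemma}
\label{LemShort}
There is an absolute constant $c_0>0$ such that $D_m(r,K)\ge c_0((m+1)K)^{-2}$ for all $m\in\N$, $r>0$ and $K\ge2$.
\end{lemma}

\begin{proof}
Let $b:=(m+1)K$ and let $f$ be the $2b$-periodic function with
\begin{equation*}
f(t)=\max\{1-\vert t\vert,0\}-\vert t\vert/b^2,\qquad\vert t\vert\le b.
\end{equation*}
Both terms have nonnegative Fourier coefficients at all nonzero frequencies, and their means $\pm1/(2b)$ cancel. So $f$ is continuous and positive definite, with $f(0)=1$.

For $N\in\N$ let $\mathcal{F}$ be the set of all products $\prod_{p\le m+1}p^{a_p}$ over primes, with $0\le a_p<N$. Define
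\begin{equation*}
\psi(t):=\frac1{\vert\mathcal{F}\vert}\sum_{n\in\mathcal{F}}\cos^{2J}(\pi nt),
\end{equation*}
where $J\in\N$ is so large that $\psi(\sqrt2)\le1/2$. This function is positive definite and takes values in $[0,1]$, and $\psi(0)=\psi(1)=1$. Multiplication by a prime $p\le m+1$ exchanges a fraction $1/N$ of the elements of $\mathcal{F}$, so $\vert\psi(pt)-\psi(t)\vert\le1/N$ for all $t$.

The moving average $\int_t^{t+1}W_s\,\dd s$ of a standard Brownian motion has a positive variogram, which equals $t-1/3$ for $t\ge1$. Let $X$ be the sum of this process and an independent centered stationary Gaussian process with covariance function $f\psi/6$. For $1\le t\le b$ we obtain
\begin{equation*}
V(t)=t-\frac13+\frac{1-f(t)\psi(t)}3=t\Bigl(1+\frac{\psi(t)}{3b^2}\Bigr).
\end{equation*}
Hence $U_{m+1}\le\log_2(m+1)/N$ for $\delta\in[1,K]$. By Lemma \ref{LemRuns}(i), $[1,K]$ is an $(m,r,K)$-tube if $N$ is large. Comparing $A(1)$ with $A(\sqrt2)$ proves the claim.
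\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFinite}(a)]
It suffices to bound $D_m$ from below by a multiple of each of the three terms. The term $K^{-2}$ is provided by Lemma \ref{LemShort}. Let $c_1>0$ be small in terms of $m$.

Fractional Brownian motion with $V(t)=t^{1+c_1r}$ has $u_n=n^{c_1r}-1$. By Lemma \ref{LemRuns}(i), $e_m\le r/2$ at all step sizes. Its spread on $[1,K]$ is $\frac12c_1r\log K$.

Now let $q$ attain the maximum in \eqref{eqPsi} and apply Lemma \ref{LemLogPeriodic} with $a:=c_1\Psi_m(r)\le c_1q^{-3/2}$. Factoring $n\le m+1$ into primes gives $\Vert q\log_2n\Vert\le\eta_m(q)\log_2n$. Therefore $e_m\le Ca\,\eta_m(q)\le Cc_1r\le r/2$ at all step sizes, while the spread is at least $a$.
\end{proof}

For the entire distribution we use that a prime $p$ affects only probabilities of order $2^{-p}$ or less.

\begin{proof}[Proof of Theorem \ref{ThmFull}(a)]
In this proof all constants are absolute and $r$ is sufficiently small. Let $m:=\lceil\log_2(2/r)\rceil$. By Lemma \ref{LemRuns}(iii) it suffices to bound $D_m(r/2,K)$, and Lemma \ref{LemShort} gives the second term of the maximum.

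For the first term let $y:=\lfloor c_1\sqrt{\Lambda\log\Lambda}\rfloor$ with a small constant $c_1>0$. By Chebyshev's bound, the number $s$ of primes $p\le y$ is at most $Cy/\log y$. Dirichlet's approximation theorem provides an integer $1\le q\le2^{sy}$ with $\Vert q\log_2p\Vert\le2^{-y}$ for all these primes. Set $a:=2^{y/2}r$. Then
\begin{equation*}
\log\bigl(40\,q^{3/2}2^{y/2}\bigr)\le Cy^2/\log y\le Cc_1^2\Lambda\le\Lambda/2,
\end{equation*}
so $40\,q^{3/2}a\le\sqrt r$ and Lemma \ref{LemLogPeriodic} applies. At all step sizes, the resulting process satisfies
\begin{equation*}
U_n\le7ay2^{-y}\quad\text{for }n\le y,\qquad U_n\le4a\le\sqrt r\quad\text{for all }n.
\end{equation*}
In particular, $2n^3U_n\le1$ for $n\le m+1$. The sequence $n^32^{-n}$ is bounded, and it decreases for $n\ge5$. Lemma \ref{LemRuns}(ii), applied separately to $n\le y$ and to $y<n\le m+1$, therefore gives
\begin{equation*}
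e_m\le Cy^32^{-y}a=Cy^32^{-y/2}r\le r/4.
\end{equation*}
Hence $D_m(r/2,K)\ge a=2^{y/2}r$.
\end{proof}

\subsection{Derivation of the upper bounds}
\label{SubUpper}

Let $I$ be an $(m,r,K)$-tube, where $m<\infty$ and $r$ is small in terms of $m$. Lemma \ref{LemRuns}(i) gives
\begin{equation}
\label{eqAlmost}
\vert\log A(nt)-\log A(t)\vert\le Cr\qquad\text{for }t\in I,\ n\le m+1.
\end{equation}
Every point of $I$ can be moved into a given octave $[t_0,2t_0]\subset I$ by at most $\log_2K$ doublings or halvings within $I$. Up to an error $Cr\log K$, it is thus enough to bound the spread on one octave. Rescaling time or multiplying $X$ by a constant does not change the problem. We need the following standard estimate for the spectral measure.

\begin{lemma}
\label{LemSpectral}
Let $0<2a\le b$ and suppose that $V(t)\le Bt$ on $[a,b]$. Then, for $1/b\le y\le1/a$ and with an absolute constant $C$,
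\begin{equation*}
\sigma([0,y])\le CBy,\qquad\int_{[y,\infty)}\omega^{-2}\,\sigma(\dd\omega)\le CB/y.
\end{equation*}
\end{lemma}

\begin{proof}
The continuous function $x\mapsto\int_1^2(1-\cos xv)\,\dd v$ is positive for $x>0$, is asymptotic to $7x^2/6$ at $0$, and tends to $1$ at infinity. It is therefore at least $c\min\{x^2,1\}$. Averaging \eqref{eqSpectral} over $t\in[\tau,2\tau]$ gives
\begin{equation*}
\int\min\{\tau^2,\omega^{-2}\}\,\sigma(\dd\omega)\le CB\tau
\end{equation*}
for $\tau\in[a,b/2]$. After enlarging $C$ this holds for $\tau\in[a,b]$. Take $\tau=1/y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMean}(b)]
Normalize so that $I=[1,K]$ and $\max_{[1,2]}A=1$. Let $N:=\lfloor\log_2K\rfloor$; we may assume $rN\le1$. By \eqref{eqAlmost}, $V(t)\le Ct$ on $I$, so Lemma \ref{LemSpectral} applies for $2^{-N}\le y\le1$. Put $g(x):=(1-\cos x)/x$, so that $0\le g(x)\le\min\{x/2,2/x\}$. For $t\in[1,2]$, \eqref{eqAlmost} and \eqref{eqSpectral} give
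\begin{equation*}
A(t)^2=\frac1N\sum_{j=0}^{N-1}A(2^jt)^2+O(rN)=\frac1N\int\sum_{j=0}^{N-1}\frac{g(2^j\omega t)}{\omega}\,\sigma(\dd\omega)+O(rN).
\end{equation*}
The integrand is at most $2^N$ for $\omega<2^{-N}$ and at most $4\omega^{-2}$ for $\omega>1$. In between, it differs from $w(\omega t)/\omega$ by at most $1+2^{2-N}\omega^{-2}$. By Lemma \ref{LemSpectral}, each of these three bounds has integral $O(1)$ over its range. Hence
\begin{equation*}
A(t)^2=\frac1N\int_{[2^{-N},1]}w(\omega t)\,\frac{\sigma(\dd\omega)}{\omega}+O\Bigl(rN+\frac1N\Bigr).
\end{equation*}
Lemma \ref{LemExtrema} states that $\max w=\kappa^2\min w$. So the values of the last integral at any two points $t$ differ by a factor of at most $\kappa^2$. It follows that $\min_{[1,2]}A^2\ge\kappa^{-2}-O(rN+1/N)$, which together with part (a) proves the limit. If $L\equiv2$, any two step sizes lie in tubes with arbitrarily large $K$ and arbitrarily small $r\log K$.
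\end{proof}

For $m\ge2$ we show that $A^2$ is close to a periodic function of $\log_2t$ whose Fourier coefficients are no larger in order than the amplitudes in Lemma \ref{LemLogPeriodic}. An averaging argument then removes all frequencies that the run lengths detect.

\begin{proof}[Proof of Theorem \ref{ThmFinite}(b)]
Write $M:=m+1$ and $\Psi:=\Psi_m(r)$. Taking $q=1$ in \eqref{eqPsi} shows that $\Psi\ge2r$ for $r\le1/2$. Normalize so that $I=[2M/K,2M]$ and $\max_{[1,2]}A=1$. Let $Y:=\min\{K/(2M),1/r\}$, which we may assume to be at least $2$. Since $r\log Y\le1$, \eqref{eqAlmost} gives $V(t)\le Ct$ on $[1/Y,2M]$. By Lemma \ref{LemSpectral},
\begin{equation}
\label{eqTail}
\sigma([0,1])\le C,\qquad\int_{[y,\infty)}\omega^{-2}\,\sigma(\dd\omega)\le C/y\quad\text{for }1\le y\le Y.
\end{equation}

\emph{Step 1: Periodization.} Let $G(v):=A(2^v)^2$. Fix a smooth function $\chi\ge0$ with support in $(-1,1)$ and $\sum_{j\in\Z}\chi(v+j)=1$, and define the $1$-periodic function
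\begin{equation*}
H(v):=\sum_{j\in\Z}\chi(v+j)\,G(v+j).
\end{equation*}
Since $H(v)$ is a convex combination of values $G(v+j)$ with $\vert v+j\vert<1$, \eqref{eqAlmost} with $n=2$ gives $\vert H-G\vert\le Cr$ on $[0,1+\log_2M]$. Using \eqref{eqAlmost} with $n=p$ and $t\in[1,2]$, we obtain
\begin{equation}
\label{eqShift}
\sup_v\vert H(v+\log_2p)-H(v)\vert\le Cr\qquad\text{for all primes }p\le M.
\end{equation}
Split $H=H_1+H_2$ according to the parts $\omega\le Y$ and $\omega>Y$ of \eqref{eqSpectral}. By \eqref{eqTail}, $\sup\vert H_2\vert\le C/Y$.

\emph{Step 2: Fourier coefficients.} We claim that
\begin{equation}
\label{eqFourier}
\vert\widehat H_1(q)\vert\le C\vert q\vert^{-3/2}\qquad\text{for }q\in\Z\setminus\{0\}.
\end{equation}
As $H_1$ is real, we may take $q\ge1$. Let $\xi:=2\pi q/\log2$ and $b(t):=\chi(\log_2t)/(t^2\log2)$. The function $b$ is smooth with support in $(1/2,2)$, and
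\begin{equation*}
\widehat H_1(q)=\int_{[0,Y]}B(\omega)\,\sigma(\dd\omega),\qquad B(\omega):=\int b(t)\,t^{-i\xi}\,\frac{1-\cos(\omega t)}{\omega^2}\,\dd t.
\end{equation*}
For $\omega\le1$, the last factor and its first two derivatives in $t$ are uniformly bounded, so two integrations by parts give $\vert B(\omega)\vert\le C\xi^{-2}$. For $\omega>1$ we write
\begin{equation*}
B(\omega)=\frac{2J(0)-J(\omega)-J(-\omega)}{2\omega^2},\qquad J(x):=\int b(t)\,e^{i(xt-\xi\log t)}\,\dd t.
\end{equation*}
If $\vert x\vert\le\xi/4$, the first derivative of the phase has modulus at least $\xi/4$ and its higher derivatives are $O(\xi)$. Two integrations by parts then give $\vert J(x)\vert\le C\xi^{-2}$. For every $x$, the second derivative of the phase is $\xi/t^2\ge\xi/4$, so van der Corput's lemma \cite[Chapter VIII, \S1.2]{Ste93} gives $\vert J(x)\vert\le C\xi^{-1/2}$. With \eqref{eqTail} we conclude that
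\begin{equation*}
\vert\widehat H_1(q)\vert\le C\xi^{-2}+C\xi^{-1/2}\int_{\xi/4<\omega\le Y}\omega^{-2}\,\sigma(\dd\omega)\le C\xi^{-3/2}.
\end{equation*}
Here the range of integration is empty unless $1<\xi/4<Y$. This proves \eqref{eqFourier}. In particular, the Fourier series of the continuous function $H_1$ converges absolutely to $H_1$.

\emph{Step 3: Averaging.} Let $\eta:=r/(2\Psi)\le1/4$. Fix a smooth function $\varphi$ with support in $(-1,1)$ and $\varphi(0)=1$, and expand
\begin{equation*}
\varphi_\eta(x):=\sum_{j\in\Z}\varphi\Bigl(\frac{x+j}{\eta}\Bigr)=\sum_{n\in\Z}c_ne^{2\pi inx},\qquad c_n=\eta\,\widehat\varphi(\eta n).
\end{equation*}
Then $\sum c_n=1$, $\sum\vert c_n\vert\le C$ and $\sum\vert nc_n\vert\le C/\eta$. Define
\begin{equation*}
\mathcal{M}_pf(v):=\sum_{n\in\Z}c_n\,f(v+n\log_2p),
\end{equation*}
and let $\mathcal{M}$ be the product of these operators over all primes $p\le M$. Each $\mathcal{M}_p$ has norm at most $C$ with respect to the supremum norm. By \eqref{eqShift}, $\sup\vert\mathcal{M}_pH-H\vert\le Cr/\eta$. Telescoping the product gives
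\begin{equation}
\label{eqAverage}
\sup\vert\mathcal{M}H-H\vert\le C\Psi,\qquad\sup\vert\mathcal{M}H_2\vert\le C/Y.
\end{equation}

The operator $\mathcal{M}$ multiplies the $q$-th Fourier coefficient by $\prod_p\varphi_\eta(q\log_2p)$. This factor is bounded, equals $1$ at $q=0$, and vanishes outside the set $\mathcal{B}:=\{q\in\Z:\eta_m(q)<\eta\}$. If two elements of $\mathcal{B}$ have distance $d\ge1$, then $\eta_m(d)<2\eta$, i.e., $r/\eta_m(d)>\Psi$. The definition of $\Psi$ then forces $d^{-3/2}\le\Psi$. So $\mathcal{B}$ contains $0$ and its elements are at least $\Psi^{-2/3}$ apart. By \eqref{eqFourier},
\begin{equation*}
\sup\vert\mathcal{M}H_1-\widehat H_1(0)\vert\le C\sum_{j\ge1}\bigl(j\Psi^{-2/3}\bigr)^{-3/2}\le C\Psi.
\end{equation*}

Combining this with \eqref{eqAverage} and Step 1, and using $1/Y\le2M/K+r$ and $r\le\Psi$, we find $\vert G-\widehat H_1(0)\vert\le C(\Psi+1/K)$ on $[0,1]$. Hence $\min_{[1,2]}A^2\ge1-C(\Psi+1/K)$. For $r\le r_m$ and $K\ge K_m$ the right-hand side is at least $1/2$, so the spread on $[1,2]$ is at most $C(\Psi+1/K)$.
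\end{proof}

\subsection{Derivation of the exponents}
\label{SubExponents}

We use two published results on linear forms. In both, $h$ is a nonzero integer vector and $\vert h\vert:=\max_j\vert h_j\vert$.
\begin{itemize}
\item Salikhov \cite{Sal07}: if $\vert h\vert$ is sufficiently large, then $\vert h_0+h_1\log2+h_2\log3\vert\ge\vert h\vert^{-4.125}$.
\item D.\,V. and G.\,V. Chudnovsky \cite[Theorem I]{CC85}, see also \cite{And89}: let $f_1,\ldots,f_N$ be $G$-functions with rational Taylor coefficients that solve a first order linear differential system over $\Q(z)$, and let $1,f_1,\ldots,f_N$ be linearly independent over $\Q(z)$. For $\varepsilon>0$ and every sufficiently large integer $b$ there is $c>0$ such that $\vert h_0+\sum_jh_jf_j(1/b)\vert\ge c\vert h\vert^{-N-\varepsilon}$ for all $h$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{ThmExponent}]
We start with (b). Let $N:=\lceil r^{-2/(3s+2)}\rceil$. Since the prime $2$ does not contribute to $\eta_m$, Dirichlet's theorem gives $1\le q\le N^s$ with $\eta_m(q)\le1/N$. Thus
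\begin{equation*}
\Psi_m(r)\ge\min\{N^{-3s/2},rN\}\ge c\,r^{3s/(3s+2)},
\end{equation*}
and (b) follows from Theorem \ref{ThmFinite}(a). It also follows that $r\log(1/r)=o(\Psi_m(r))$. By Theorem \ref{ThmFinite}, $D_m(r,1/r)$ is therefore comparable to $\Psi_m(r)$ for small $r$.

Dirichlet's theorem and Salikhov's bound give $1/s\le\lambda_m\le\lambda_2\le4.125$. If $\lambda>\lambda_m$, then $\eta_m(q)\ge c_\lambda q^{-\lambda}$ for all $q\in\N$, and so
\begin{equation*}
\Psi_m(r)\le\sup_{q>0}\min\{q^{-3/2},rq^\lambda/c_\lambda\}=(r/c_\lambda)^{3/(3+2\lambda)}.
\end{equation*}
If $0<\lambda<\lambda_m$, infinitely many $q$ satisfy $\eta_m(q)\le q^{-\lambda}$. For each of them, $r:=q^{-3/2-\lambda}$ satisfies $\Psi_m(r)\ge q^{-3/2}=r^{3/(3+2\lambda)}$. This proves $\theta_m=3/(3+2\lambda_m)$. Part (a) follows from $\eta_2=\eta_3$ and $1\le\lambda_2\le4.125$.

For (c) fix $n\ge2$; constants may now depend on $n$ as well. The $n+1$ functions $\sqrt{1-z}$ and $\sqrt{1-z}\,\log(1+jz)$, $1\le j\le n$, are $G$-functions with rational coefficients and solve a first order linear system over $\Q(z)$. Their monodromy at $-1/j$ and at $1$ shows that, together with the constant $1$, they are linearly independent. The Chudnovskys' theorem with $\varepsilon=1$ yields an integer $b$ such that the numbers $\alpha_j:=\log_2((b+j)/b)$ satisfy
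\begin{equation*}
\Bigl\vert\sum_{j=1}^nh_j\alpha_j\Bigr\vert\ge c\,\vert h\vert^{-n-2}\qquad\text{for all }h\in\Z^n\setminus\{0\}.
\end{equation*}
Let $m\ge b+n$ and $q\in\N$. Factoring $b$ and $b+j$ into primes, we find integers $a_j=O(q)$ with $\vert q\alpha_j-a_j\vert\le C\eta_m(q)$. On $\{0,\ldots,N\}^n$ the form $\sum_jh_ja_j$ takes at most $CNq$ values. By the pigeonhole principle there is $h\ne0$ with $\sum_jh_ja_j=0$ and $\vert h\vert\le Cq^{1/(n-1)}$. For this $h$,
\begin{equation*}
c\,q\,\vert h\vert^{-n-2}\le\Bigl\vert\sum_{j=1}^nh_j(q\alpha_j-a_j)\Bigr\vert\le C\vert h\vert\,\eta_m(q).
\end{equation*}
Hence $\eta_m(q)\ge c\,q^{-4/(n-1)}$, so $\lambda_m\le4/(n-1)$. As $n$ was arbitrary, $\lambda_m\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFull}(b)]
Choose $m$ with $\theta_m>1-\varepsilon$. The previous proof shows that $\Psi_m(r)=O(r^{1-\varepsilon})$. Since $D_\infty\le D_m$, the claim follows from Theorem \ref{ThmFinite}(b).
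\end{proof}

\section{Application to the estimation method}
\label{SecApplication}

The examples above were not constructed as solutions of \eqref{eqSDE}. The following result shows that the lower bounds persist within this model class.

\begin{proposition}[Linear SDEs with additive noise]
\label{PropLinear}
Let $m\in\N\cup\{\infty\}$, $r>0$ and $K\ge2$. The supremum $D_m(r,K)$ does not change if $X$ is required to be a component of the stationary solution of \eqref{eqSDE}, in some finite dimension, with $\mathbf{A}$ invertible and $\mathbf{F}(\mathbf{x})=\mathbf{B}\mathbf{x}$, where all eigenvalues of $\mathbf{B}$ have negative real part.
\end{proposition}

The skeleton chains of these SDEs are stable Gaussian autoregressions and hence ergodic. So they satisfy all hypotheses of \cite[Theorems 2.2 and 2.3]{LSTW26}.

\begin{proof}
Such components satisfy Assumption \ref{Ass}. Conversely, let $X$ satisfy Assumption \ref{Ass} and let $I$ be a tube of $X$. By truncating and discretizing $\sigma$, we can approximate $V$ locally uniformly by finite sums $\sum_ja_j(1-\cos\omega_jt)$ with $a_j,\omega_j>0$. Each such sum is the locally uniform limit, as $\varepsilon\downarrow0$, of
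\begin{equation*}
\widetilde V(t):=\sum_ja_j\bigl(1-e^{-\varepsilon t}\cos\omega_jt\bigr).
\end{equation*}
This is the variogram of the sum of the first coordinates of the independent stationary planar processes
\begin{equation*}
\dd\mathbf{Z}^{(j)}_t=\begin{pmatrix}-\varepsilon&-\omega_j\\ \omega_j&-\varepsilon\end{pmatrix}\mathbf{Z}^{(j)}_t\,\dd t+\sqrt{\varepsilon a_j}\,\dd\mathbf{W}^{(j)}_t.
\end{equation*}
An invertible linear change of variables turns this sum into a component of an SDE of the required form.

Along the approximation, $A$ and, by \eqref{eqRho}, each correlation $\rho_j$ converge uniformly on $I$. So does each $p_\ell$, being a continuous function of $(\rho_1,\ldots,\rho_\ell)$ on a compact set. Monotonicity in $\ell$ gives $p_\ell\le1/\ell$, so the convergence is uniform in $\ell$ as well. The tube condition is a strict inequality. Therefore $I$ is eventually a tube of the approximating processes, and their spreads converge to that of $X$.
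\end{proof}

\begin{remark}[Dependence on the recording step]
For $\varepsilon>0$, the variogram $\varepsilon^{-1}\int_1^{1+\varepsilon}V_*(vt)\,\dd v$ still satisfies $V(2t)=2V(t)$, so $L\equiv2$. Its spectral measure has a density, so the increments are ergodic. Apply \cite[Algorithm 3.1]{LSTW26} to this process with a fixed maximal subsampling factor $k_{\max}$. As the time series grows, all tube radii tend to zero almost surely. The algorithm then selects the longest tube, which is $\{1,\ldots,k_{\max}\}$, and its output converges to $A(\Delta)$. Recording the same process with $\Delta=2\pi/3$ and with $\Delta=\pi$ thus gives two limiting outputs whose ratio tends to $\kappa$ as $\varepsilon\to0$. Both come with limiting tube radius zero.
\end{remark}

\begin{remark}[Averaging over an octave]
\label{RemAverage}
The lower bounds concern estimates taken at a single step size. Consider instead $\bar A(\delta)^2:=\int_0^1A(2^v\delta)^2\,\dd v$. If $\delta$ and $2^x\delta$, $x\in[0,1]$, lie in a $(1,r,K)$-tube, Lemma \ref{LemRuns}(i) gives
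\begin{equation*}
\vert\bar A(2^x\delta)^2-\bar A(\delta)^2\vert\le\int_0^x\vert A(2^{v+1}\delta)^2-A(2^v\delta)^2\vert\,\dd v\le Cr\,\bar A(\delta)^2.
\end{equation*}
For Gaussian data and small $r$, the spread of $\bar A$ is therefore $O(r\log K)$ with the mean run length alone. Fractional Brownian motion shows that this order is attained.
\end{remark}

\begin{remark}[Non-Gaussian data]
The upper bounds need a distributional assumption, because order patterns are invariant under increasing transformations, see, e.g., \cite{Ban19}. Let $f$ be smooth with $f'>0$ and $f(x+1)=f(x)+1$, and let $X_t=f(Z+W_t)$ with $Z$ uniform on $[0,1]$ and independent of $W$. Then $X$ has stationary increments and $e_\infty\equiv0$. However, $A(\delta)^2\to1$ as $\delta\to\infty$, while $A(\delta)^2\to\int_0^1f'(x)^2\,\dd x$ as $\delta\to0$, and this integral can be arbitrarily large.
\end{remark}

\section{Conclusion and outlook}

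For long centered Gaussian time series with stationary increments, a mean run length of $2$ at all step sizes determines the diffusion estimate up to the factor $\kappa$ and no better. Frequencies of short runs remove this factor on long thin tubes, at a rate fixed by the simultaneous approximation of the numbers $\log_2p$. The lower bounds hold within the ergodic linear SDEs with additive noise. Remark \ref{RemAverage} shows that averaging the estimator over an octave removes everything except the term $r\log K$.

For short tubes our bounds do not match: Theorem \ref{ThmFinite} leaves a gap between $K^{-2}$ and $K^{-1}$, and its upper bound requires $K\ge K_m$. Upper bounds on a fixed grid of integer subsampling factors, and the effect of sampling errors in a finite time series, are not treated here.

\appendix

\section{Extrema of the Weierstrass--Mandelbrot function}
\label{SecAppendix}

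\begin{lemma}
\label{LemExtrema}
For all $t>0$ it holds that $w(\pi)\le w(t)\le w(2\pi/3)$.
\end{lemma}

\begin{proof}
Write $V_*(t)=tw(t)=R(t)+S(t)$, where
\begin{equation*}
R(t):=\sum_{n\ge0}2^{-n}(1-\cos2^nt),\qquad S(t):=\sum_{n\ge1}2^n(1-\cos2^{-n}t).
\end{equation*}
The function $R$ is continuous, even and $2\pi$-periodic. The function $S$ is smooth, and $S''(t)=\sum_{n\ge1}2^{-n}\cos(2^{-n}t)$ decreases on $[0,2\pi]$. Summing the geometrically convergent series gives
\begin{equation*}
w_0:=w(\pi)=2.03599\ldots,\qquad w_1:=w(2\pi/3)=2.42667\ldots.
\end{equation*}

\emph{Minimum.} Let $E(t):=V_*(t)-w_0t$, so that $E(2t)=2E(t)$ and $E(0)=E(2\pi)=0$. For $t\in[0,\pi]$,
\begin{equation*}
E(2\pi-t)-E(t)=S(2\pi-t)-S(t)-2w_0(\pi-t).
\end{equation*}
This function vanishes at $0$ and at $\pi$, and its second derivative is $S''(2\pi-t)-S''(t)\le0$. It is therefore nonnegative. Hence
\begin{equation*}
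\min_{[0,2\pi]}E=\min_{[0,\pi]}E=\tfrac12\min_{[0,2\pi]}E,
\end{equation*}
so this minimum is $0$. As $w(2t)=w(t)$, we obtain $w\ge w_0$.

\emph{Maximum.} Let $t_0:=2\pi/3$. It suffices to consider $t=t_0+h\in[\pi/2,\pi]$, i.e., $-\pi/6\le h\le\pi/3$. With $U(t):=\frac{11}4-\frac12\cos t$ and $Q(t):=(\cos t+\frac12)^2$ one checks that
\begin{equation*}
1-\cos t=U(t)-\tfrac12U(2t)-\tfrac12Q(t).
\end{equation*}
Inserting this into $R$ and telescoping gives $V_*=B-Z$, where
\begin{equation*}
B:=U+S,\qquad Z(t):=\frac12\sum_{n\ge0}2^{-n}Q(2^nt).
\end{equation*}
Since $2^nt_0\equiv(-1)^nt_0$ modulo $2\pi$, we have $Z(t_0)=0$ and $B(t_0)=w_1t_0$. The claim $V_*(t)\le w_1t$ follows once we show that
\begin{equation}
\label{eqTwoBounds}
B(t)-w_1t\le0.28\,\vert h\vert\le Z(t).
\end{equation}

We have $B'(t_0)=\frac12\sin t_0+\sum_{n\ge1}\sin(2^{-n}t_0)=2.3192\ldots$, so $0\le w_1-B'(t_0)\le0.11$. Moreover,
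\begin{equation*}
B''(t)\le\tfrac12\bigl(\cos t+\cos(t/2)+1\bigr).
\end{equation*}
The right-hand side equals $1/2$ at $t_0$, decreases on $[\pi/2,\pi]$, and has Lipschitz constant at most $3/4$. By Taylor's formula,
\begin{equation*}
B(t)-w_1t\le
\begin{cases}
h^2/4\le0.262\,h,&0\le h\le\pi/3,\\
0.11\vert h\vert+h^2/4+\vert h\vert^3/8\le0.276\,\vert h\vert,&-\pi/6\le h\le0.
\end{cases}
\end{equation*}
This is the first inequality in \eqref{eqTwoBounds}.

For the second, let $h\ne0$. Consider even $n\ge0$ if $h<0$, and odd $n\ge1$ if $h>0$. For these $n$ we have $Q(2^nt)=Q(t_0-y)$ with $y:=2^n\vert h\vert$. The smallest such $y$ is at most $2\pi/3$, and consecutive ones differ by a factor $4$. So we can choose $n$ with $y\in[\pi/5,4\pi/5]$. On this interval,
\begin{equation*}
\cos(t_0-y)+\tfrac12\ge0.35+0.4\,y.
\end{equation*}
Indeed, the left-hand side is concave, and its endpoint values $0.6045\ldots$ and $1.4135\ldots$ exceed $0.6013\ldots$ and $1.3553\ldots$, respectively. By the inequality of arithmetic and geometric means, $Q(t_0-y)\ge4\cdot0.35\cdot0.4\,y=0.56\,y$. The $n$-th term of $Z$ alone gives $Z(t)\ge0.28\,\vert h\vert$.
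\end{proof}

\end{document}
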